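# Scalability versus Robustness: The Minimax Speed of Speculative Decoding at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding with a tree of $n$ tokens can generate on the order of $\log n$ tokens per call to the target model. However, drafts are commonly trained at temperature one and served at other temperatures. We determine how much of this scaling can be guaranteed after the change.

Fix $H,D>0$. Assume that, averaged over the generated contexts, the target's temperature-one entropy is at most $H$ and its temperature-one KL divergence to the draft is at most $D$. We count only target calls, take long outputs, and place no bound on the vocabulary. As $n\to\infty$, uniformly over temperatures $T\in[0,1]$, the best lossless decoder needs
$$(1+o(1))\Big(\frac{D}{\log n}+\frac{(1-T)H}{1+u}\Big),\qquad e^u-1-u=\frac{(1-T)H\log n}{D},\quad u\ge0,$$
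calls per token in the worst case. At every fixed $T<1$, the guaranteed speed is therefore only $(1+o(1))\log\log n/((1-T)H)$ tokens per call, however small $D$ is. Sequoia's verifier attains this speed on a single fixed tree. At $T>1$, no speedup can be guaranteed.

We then replace the KL bound by a nonincreasing positive bound on Sequoia's temperature-one rejection rates. At fixed $T<1$, logarithmic scaling can be guaranteed if and only if that bound decays at least as fast as a power law.

## 1 Introduction

Speculative decoding [1, 2] uses a cheap draft model to guess tokens, which the target model checks in one parallel call. The output distribution is unchanged. Arranging the guesses in a tree [3, 4] lets a larger budget produce more tokens per call.

Sequoia [5] set two goals for such methods. They should be *scalable*, so that speed keeps growing with the budget. They should also be *robust*, so that they work across temperatures and truncation rules. Its analysis treats these goals separately. The scalability theorem assumes positional, power-law acceptance at the serving temperature, while the robustness theorem concerns one node of the tree. Later scaling laws [6, 7, 8] likewise measure the models at the temperature at which they are served.

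We study the question that joins the two goals: *if a draft is good at temperature one, what is the best speed that any lossless decoder can guarantee under another sampler?*

- In Section 3.1, we find this speed to first order at every temperature. The lower bound on calls covers all adaptive decoders, including those that cache results or do not use trees. For an arbitrary sampler, we characterize the speed up to a factor $1+H/D$.
- In Section 3.2, we show that Sequoia's verifier is minimax optimal at every fixed $T<1$, without its two acceptance assumptions. We also show that a power law at temperature one is exactly the kind of rejection bound that preserves logarithmic scaling at lower temperatures.

Table 1 summarizes the first set of results. Section 4 shows that the gap already appears at realistic budgets and vocabulary sizes.

| Sampler (fixed as $n\to\infty$) | Best guaranteed tokens per call |
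|---|---|
| $T=1$ | $\sim \log n/D$ |
| Top-$p$ at $T=1$ | $\Theta(\log n)$ |
| $0\le T<1$ | $\sim \log\log n/((1-T)H)$ |
| Top-$k$ or min-$p$, at any $T\le1$ | $\sim \log\log n/H$ |
| $T>1$ | $1$ |

*Table 1: Worst-case speed under temperature-one bounds $H$ on entropy and $D$ on KL divergence, with unrestricted vocabulary.*

The loss has a simple cause. In a high-entropy context, a token of small probability can still be the most likely token. A draft that misses it pays little KL divergence, yet a low-temperature sampler almost always selects it.

## 2 Background

Logarithms are natural. We write $\ell=\log n$ and $\theta=1-T$, and use $\operatorname{Ent}$ for Shannon entropy.

### 2.1 Decoding model

An *instance* consists of a finite vocabulary, an output length $N$, and temperature-one next-token distributions $P_y$ (target) and $Q_y$ (draft) for every prefix $y$.

A *sampler* $\Phi$ maps distributions to distributions. It commutes with relabeling the tokens, and it ignores and never outputs tokens of probability zero. Temperature $T>0$ is the sampler $\Phi(P)\propto P^{1/T}$, and $T=0$ selects a most likely token. All ties are broken uniformly at random.

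We write $P'_y=\Phi(P_y)$ and let $X_1,\dots,X_N$ be generated from these distributions. For a function $f$ of the prefix, put
$$\langle f\rangle=\frac1N\sum_{t=1}^N\mathbb E f(X_{<t}).$$

A *decoder* knows the whole draft model. In each *call* it submits at most $n$ prefixes $y$ and receives the distributions $P_y$. All other computation is free. It is *lossless* on a class of instances if its output has the law of $X$ on each of them.

**Definition 2.1.** Fix a sampler and $H,D>0$. Consider the class of instances with
$$\langle\operatorname{Ent}(P_y)\rangle\le H,\qquad\langle\operatorname{KL}(P_y\|Q_y)\rangle\le D.$$
Its *minimax cost* is
$$R(n)=\limsup_{N\to\infty}\ \inf_{\text{lossless decoders}}\ \sup_{\text{instances}}\ \frac{\mathbb E[\text{calls}]}{N}.$$
Its *guaranteed speed* is $G(n)=1/R(n)$.

Both bounds hold on the contexts that are actually generated, so no shift in the distribution of contexts is involved.

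### 2.2 Tree sampling and verification

**Sequoia.** At each node, Sequoia [5] draws children without replacement from the tempered draft, continuing uniformly if its support runs out. It tests them in order. If all are rejected, it samples from a residual distribution. At $T=0$, the children are the top-ranked draft tokens, and the target's token is accepted if it is among them.

We use three facts from [5]:

- The procedure is lossless.
- With one child, the rejection probability is the total variation distance between the two distributions.
- With the entire vocabulary as children, some child is always accepted.

We call the position of the accepted child in the last case the *acceptance index* $I$. The rejection rate with $k$ children is then $\Pr[I>k]$.

**Scaling laws.** Suppose acceptance depends only on a child's position and $\Pr[I>k]\le k^{-b}$. Then [5] obtains $\Omega(b\log n/\log\log n)$ tokens per call. Logarithmic laws appear in [6, 7, 8], with constants given by entropies or divergences of the distributions actually sampled.

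## 3 Scalability and robustness

### 3.1 The optimal speed

#### 3.1.1 Algorithm

Our decoder drafts at temperature one, whatever the sampler. For large $n$, set
$$L=\lceil\ell^2\rceil,\qquad W=\lfloor n/L\rfloor,\qquad\Lambda=W/L^2,\qquad x=\log\Lambda=(1-o(1))\ell.$$

For a continuation $z$ of the committed text, let $\rho(z)=P'(z)/Q(z)$ be the ratio of its sequence probabilities. A token $c$ after $z$ *crosses* if
$$\rho(zc)>\Lambda\min(1,\rho(z)).$$
A *phrase* is a continuation of positive $P'$-probability that ends at its first crossing token, at length $L$, or at position $N$, whichever comes first.

> **Algorithm 1 (one call).**
> 1. Draw $W$ independent sequences of length $L-1$ from $Q$, stopping early at the end of the output.
> 2. Call the target on all their prefixes, including the empty one.
> 3. Examine the sequences in order. For the current sequence, select each phrase $zc$ whose parent $z$ is a prefix of that sequence with probability $\rho(z)P'(c\mid z)/(\Lambda L)$. With the remaining probability, move to the next sequence.
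> 4. Commit the first selected phrase, if there is one.

Its cost is controlled by a truncated divergence,
$$\Delta_y=\mathbb E_{c\sim P'_y}\min\Big(x,\log\frac{P'_y(c)}{Q_y(c)}\Big).$$

**Proposition 3.1.** Algorithm 1 is lossless on every instance. If $\langle\Delta_y\rangle\le\bar\Delta$ with $\bar\Delta\ge0$, its expected number of calls per token is at most
$$(1+o(1))\big(\bar\Delta/x+\ell^{-2}+N^{-1}\big),$$
where the $o(1)$ depends only on $n$.

#### 3.1.2 Theoretical results

For $a\ge0$, let $u(a)\ge0$ solve $e^u-1-u=a$. We can now state the main result (proof in Appendix C.5).

**Theorem 3.2 (Temperature law).** Fix $H,D>0$. As $n\to\infty$, uniformly over $T\in[0,1]$,
$$R(n)=(1+o(1))\left(\frac D\ell+\frac{\theta H}{1+u(\theta H\ell/D)}\right),$$
and Algorithm 1 attains this cost. In particular, for fixed $T<1$,
$$G(n)\sim\frac{\log\log n}{(1-T)H},$$
and the hard instances need only $O(n\log n)$ vocabulary tokens. For every $T>1$ and every $n$, $G(n)=1$.

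Thus the temperature-one speed survives to first order exactly when $(1-T)\log n\to0$. For large budgets this is a shrinking window below $T=1$.

For other samplers, the problem reduces to a single token. Define the *amplification profile*
$$\Gamma(\varepsilon)=\sup\big\{\mathbb E\,\Phi(P)(S):\ \mathbb E\operatorname{Ent}(P)\le H,\ \mathbb E\,P(S)\le\varepsilon\big\}.$$
The supremum is over finitely supported random pairs of a distribution $P$ and a set of tokens $S$.

**Theorem 3.3 (Every sampler).** For every sampler and fixed $H,D>0$,
$$(1-o(1))\,\Gamma(D/\ell)\le R(n)\le(1+o(1))\,(1+H/D)\,\Gamma(D/\ell).$$

Call a sampler *sharpening* if $\Phi(P)\le P/\max_cP(c)$ pointwise. This includes every temperature $T\le1$, alone or combined with top-$p$, top-$k$ or min-$p$ truncation.

**Corollary 3.4 (Truncation).** Fix $H,D>0$ and a positive truncation parameter. Top-$p$ sampling at $T=1$ has $G(n)=\Theta(\log n)$. Top-$k$ and min-$p$ sampling at any fixed $T\in[0,1]$ have $G(n)\sim\log\log n/H$.

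In the worst case, then, top-$k$ and min-$p$ are as hard as greedy decoding, even at temperature one.

### 3.2 Consequences for Sequoia

#### 3.2.1 Algorithm

Describe a tree node by its path of child positions. Let $\mathcal T_n$ consist of the paths $(k_1,\dots,k_d)$ with
$$\prod_{i=1}^d2k_i(k_i+1)\le n/2.$$
The reciprocals of these products sum to $2$ over all paths, so $\mathcal T_n$ has at most $n$ nodes. It depends on neither the models nor the temperature.

We also use a smoothed draft. Let $I_c$ be the position of token $c$ when the whole vocabulary is drawn without replacement from $Q$. Define
$$\widetilde Q(c)\propto\mathbb E\,\frac1{I_c(I_c+1)}.$$

#### 3.2.2 Theoretical results

**Theorem 3.5.** Fix $H,D>0$ and $T\in[0,1)$. On the class of Definition 2.1, Sequoia's sampling and verification on $\mathcal T_n$ has worst-case cost $(1+o(1))R(n)$.

No better tree or verifier can therefore improve the first-order guarantee. An improvement requires stronger knowledge about the models.

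Fix $H>0$ and a nonincreasing function $r:\mathbb N\to(0,1]$. Let $I_y$ be Sequoia's acceptance index for the **temperature-one** pair $(P_y,Q_y)$. Define $G_r(n)$ as in Definition 2.1, but replace the KL bound by
$$\langle\Pr[I_y>k]\rangle\le r(k)\quad\text{for all }k\ge1.$$

**Theorem 3.6 (Power laws are necessary and sufficient).**

(a) Suppose $r(k)\le Ck^{-b}$ with $C\ge1$ and $0<b\le1$. For every sharpening sampler, Algorithm 1 with draft $\widetilde Q$ gives
$$G_r(n)\ge(1-o(1))\frac{b\log n}{5H+4\log(4C)}.$$

(b) At temperature $T<1$, if $n\ge2$ and $r(2n)\ge(n-1)^{-\theta}$, then
$$G_r(n)\le4+\frac4H\Big(\log3+\frac1\theta\log\frac1{r(2n)}\Big).$$

Consequently, at fixed $T<1$, $G_r(n)=\Omega(\log n)$ if and only if $r(k)=O(k^{-b})$ for some $b>0$.

For fixed $H$ and $b\le1$, part (a) removes the $\log\log n$ loss and the positional assumption from the bound in [5]. It also needs the power law only for the temperature-one distributions. For $r(k)=k^{-b}$ with $b<\theta$, part (b) shows that the linear dependence on $b$ is correct.

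## 4 Evaluation at a finite budget

We report no experiments, but the lower bound is explicit. Take $H=1$, $D=0.01$, a vocabulary of 32,000 tokens, and Sequoia's offloading budget $n=768$.

**Temperature one.** Ordinary single-sequence speculation ends a call at a rejection or after $n$ tokens. By Pinsker's inequality, its long-run cost is at most $\sqrt{D/2}+1/n$ (compare [9]). It therefore guarantees more than **13.8** tokens per call.

**Greedy decoding.** Use the needle instance of Appendix C.2 with $K=31{,}800$, $M=199$, $p=1/199$ and $f=1/5.3$. Its average entropy is at most $f\log200<1$. Its average divergence is $fp\log K<0.01$.

By Lemma C.1, no decoder guarantees more than $5.3(1+n/31{,}799)$ tokens per call. This is less than **5.5** at $n=768$, and less than 10.4 even at $n=30{,}000$.

## 5 Conclusion

Bounds on entropy and KL divergence at temperature one guarantee logarithmic scaling there. At any fixed lower temperature, they guarantee only doubly logarithmic scaling, and Sequoia's verifier already meets that limit. Its power-law assumption has a second role: among bounds on temperature-one rejection rates, power laws are exactly those that make scalability robust.

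## A Limitations

**Theoretical limitations.** These are worst-case guarantees. They do not say that real models slow down when cooled, and the experiments in [5] show the opposite trend. The hard instances use a vocabulary larger than the budget, as current systems do. For a fixed vocabulary and $n\to\infty$, an exhaustive tree already scales logarithmically.

**Methodological limitations.** We do not charge for drafting or for computing $\widetilde Q$. Algorithm 1 is designed for first-order optimality, and its parameters are not practical at small budgets.

## B Related work

The closest scaling results are [6, 7, 8]. Kobus and Gündüz connect speculation to Tunstall coding and channel simulation. Pankratov and Alistarh obtain an entropy law for deterministic trees. Pan obtains a cross-entropy law for dependent text, together with a $\log n/\mathrm{KL}$ ceiling when target distributions are drawn independently at each prefix. The $T=1$ endpoint of Theorem 3.2 is what this work leads one to expect. Our contribution is the dependence on the sampler.

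Sharma [10] gives margin-dependent KL thresholds that certify greedy acceptance. The interaction between distillation and decoding temperature is studied empirically in [11, 12].

Algorithm 1 combines familiar ideas: verification of whole sequences [13, 14], rejection sampling from exponentially many proposals as in channel simulation [15], and Tunstall-style parsing [6]. The tree $\mathcal T_n$ uses Elias-type universal weights on the integers. Independent target distributions at each prefix, which we use for lower bounds, also appear in [7, 8].

## C Proofs

### C.1 Proof of Proposition 3.1

Every proper prefix $z$ of a phrase has $\rho(z)\le\Lambda$, and hence $Q(z)>0$. A draft sequence has at most $L$ prefixes, so the selection probabilities in step 3 sum to at most one.

One draft sequence yields the phrase $zc$ with probability
$$Q(z)\,\frac{\rho(z)P'(c\mid z)}{\Lambda L}=\frac{P'(zc)}{\Lambda L}.$$
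The phrases are the outcomes of a bounded stopping rule, so their $P'$-probabilities sum to one. A call therefore succeeds with probability at least $1-e^{-W/(\Lambda L)}=1-e^{-L}$. On success, the phrase has law $P'$. This proves losslessness.

Let $J$ be the number of phrases in the output. Give each token the score $\min(x,\log(P'_y(c)/Q_y(c)))$. The expected total score is $N\langle\Delta_y\rangle$.

For a phrase, let $m\ge0$ be the maximum of $-\log\rho$ over its prefixes. Under $P'$, the process $1/\rho$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives $\Pr[m>s]\le e^{-s}$. Thus $\mathbb E m\le1$, conditionally on the earlier phrases.

The score of a non-crossing token is not truncated. A phrase without a crossing therefore has score at least $-m$. A crossing token after $z$ has score at least $x-\max(0,\log\rho(z))$, so its phrase has score at least $x-m$.

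At most $N/L+1$ phrases have no crossing. Hence
$$N\langle\Delta_y\rangle\ge x(\mathbb EJ-N/L-1)-\mathbb EJ.$$
The expected number of calls is at most $\mathbb EJ/(1-e^{-L})$, which proves the bound. ∎

### C.2 A lower bound for all decoders

Fix pairs $(P_t,S_t)$ for $t=1,\dots,N$, and an integer $K\ge2$. At position $t$, replace $S_t$ by $K$ disjoint copies.

For each prefix $y$ of length $t-1$, draw an independent uniform label $\sigma(y)\in\{1,\dots,K\}$. The target $P_y$ equals $P_t$, with the mass of $S_t$ placed on copy $\sigma(y)$. The draft is the average of these $K$ possible distributions. For every $\sigma$,
$$\operatorname{Ent}(P_y)=\operatorname{Ent}(P_t),\qquad\operatorname{KL}(P_y\|Q_y)=P_t(S_t)\log K.\tag{1}$$

**Lemma C.1.** Any decoder that is lossless for every $\sigma$ satisfies, on average over $\sigma$,
$$\mathbb E[\text{calls}]\ge\frac{\sum_t\Phi(P_t)(S_t)}{1+n/(K-1)}.$$

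*Proof.* Strengthen each query so that it reveals $\sigma$ at all of its prefixes. The revealed set is then prefix-closed. Given the history, all unrevealed labels remain independent and uniform.

Call a token from one of the copies a *guess*. It is *correct* if it lies in the copy selected at its parent prefix. The *progress* of a string is its number of correct guesses before its first wrong guess. Let $Y$ be one plus the largest progress of a query so far, with $Y=0$ initially.

Consider a new query. Its guesses with already revealed parents form an initial segment of its guesses. If the first $j$ of these are correct, the parent of the $j$th has progress $j-1$ and is a prefix of an earlier query. Thus $j\le Y$.

The new query consequently has progress at most $Y+Z$, where $Z$ counts consecutive correct guesses starting at the first unrevealed one. Given the history, $\Pr[Z\ge i]\le K^{-i}$. Summing over the $n$ queries, a call increases $Y$ by at most $1+n/(K-1)$ in conditional expectation. At termination,
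$$\mathbb EY\le\big(1+n/(K-1)\big)\,\mathbb E[\text{calls}].$$

A lossless output almost surely contains no wrong guess. It therefore contains no guess at an unrevealed parent, since that guess would be wrong with conditional probability $1-1/K$. By the argument above, the output has at most $Y$ guesses. By losslessness, its expected number of guesses is $\sum_t\Phi(P_t)(S_t)$. ∎

**Needle instances.** At the first $\lfloor fN\rfloor$ positions, let $S_t$ be one token, the *needle*, of probability $p$. Let $M$ other tokens share the remaining mass equally. At all other positions, use a point mass and $S_t=\varnothing$.

The vocabulary has size $K+M$. The average divergence is at most $fp\log K$, and the average entropy is at most
$$f\min\{\log(M+1),\ \log2+(1-p)\log M\}.\tag{2}$$
With $v=(1-p)/p$, the needle's probability at temperature $T>0$ is
$$w=\frac1{1+(vM^{-\theta})^{1/T}}.\tag{3}$$
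At $T=0$, we have $w=1$ whenever $v<M$. If these instances belong to the class under consideration, Lemma C.1 bounds its minimax cost below by $fw/(1+n/(K-1))$.

### C.3 Proof of Theorem 3.3

The profile $\Gamma$ is nondecreasing. Replacing $S$ by $\varnothing$ with probability $1-1/\lambda$ shows that $\Gamma(\lambda\varepsilon)\le\lambda\Gamma(\varepsilon)$ for $\lambda\ge1$. Point masses show that $\Gamma(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$.

**Lower bound.** Take any random pair feasible for $\Gamma(D/\log K)$. Assign positions to its possible values in proportion to their probabilities, rounding down. Fill the remaining positions with point masses and empty sets. By (1) and Lemma C.1,
$$R(n)\ge\frac{\Gamma(D/\log K)}{1+n/(K-1)}.\tag{4}$$
Now take $K=\lceil n\ell\rceil$.

**Upper bound.** Put $S_{y,s}=\{c:\log(1/Q_y(c))>s\}$. Then
$$\Delta_y\le\int_0^xP'_y(S_{y,s})\,ds,\qquad\int_0^\infty P_y(S_{y,s})\,ds=\operatorname{Ent}(P_y)+\operatorname{KL}(P_y\|Q_y).$$
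Choose $s$ uniformly in $[0,x]$, and let $y$ be the generated prefix at a uniform position. The resulting pair $(P_y,S_{y,s})$ is feasible for $\Gamma((H+D)/x)$. Hence $\langle\Delta_y\rangle\le x\,\Gamma((H+D)/x)$.

Apply Proposition 3.1. Its term $\ell^{-2}$ is negligible because $\Gamma(D/\ell)\ge D/\ell$. ∎

### C.4 How much cooling can amplify an event

For $a\ge0$, $A\ge0$ and $B>0$, define
$$g(a)=\frac{e^{u(a)}}{1+u(a)}=1+\frac a{1+u(a)},\qquad F(A,B)=B\,g(A/B)=B+\frac A{1+u(A/B)}.$$
Extend $F$ continuously by $F(A,0)=0$. Theorem 3.2 asserts that $R(n)\sim F(\theta H,D/\ell)$.

**Lemma C.2.** The function $F$ is concave, homogeneous of degree one, and nondecreasing in each argument. Also, $F(A,B)-B$ is nondecreasing in $B$. For $v,s\ge0$,
$$\frac{1+v}{1+ve^{-s}}\le g(vs),\tag{5}$$
with equality when $s=u(vs)$.

*Proof.* For $a>0$, differentiation gives
$$g'(a)=\frac{u}{(1+u)^2(1-e^{-u})}>0.$$
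The logarithmic derivative of this expression with respect to $u$ is
$$\frac1u-\frac1{e^u-1}-\frac2{1+u}\le\min(1,1/u)-\frac2{1+u}\le0.$$
Here we used $e^u-1\le u/(1-u)$ for $u<1$. Thus $g$ is increasing and concave, and its perspective $F$ is concave. The claims about $B$ follow because $u$ is increasing.

For (5), put $a=vs$ and $u=u(a)$. Since $e^{u-s}\ge1+u-s$,
$$g(a)(1+ve^{-s})\ge g(a)+v\Big(1-\frac s{1+u}\Big)=1+v.$$
Equality holds at $s=u$. ∎

**Lemma C.3.** Let $P'$ be $P$ at temperature $T\in[0,1]$, and let $h=\operatorname{Ent}(P)$. For every set $S$ and every $\kappa>0$,
$$P'\le e^{\theta h}P\quad\text{pointwise},\tag{6}$$
$$P'(S)\le\theta h/\kappa+e^\kappa P(S).\tag{7}$$
If $T>0$, then also
$$P'(S)\le F(\theta h/T,P(S)).\tag{8}$$
Every sharpening sampler satisfies (6) and (7) with $\theta=1$.

*Proof.* Since $\max_cP(c)\ge e^{-h}$, (6) holds with $\theta=1$ for sharpening samplers, including $T=0$.

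For $T>0$, put $Z=\sum_cP(c)^{1/T}$. Jensen's inequality gives $Z\ge e^{-\theta h/T}$, and clearly $P(c)\le Z^T$. Therefore
$$P'(c)/P(c)=P(c)^{\theta/T}/Z\le Z^{-T}\le e^{\theta h}.$$
Inequality (7) is trivial if $\theta h\ge\kappa$, and follows from (6) otherwise.

For (8), we may assume $p=P(S)\in(0,1)$. Put $v=(1-p)/p$ and $s=\theta h/(T(1-p))$. We have $\sum_{c\in S}P(c)^{1/T}\le p$. Jensen's inequality on the complement gives
$$\sum_{c\notin S}P(c)^{1/T}\ge(1-p)e^{-s}.$$
By (5),
$$P'(S)\le p\,\frac{1+v}{1+ve^{-s}}\le p\,g(vs)=F(\theta h/T,p).\qquad∎$$

### C.5 Proof of Theorem 3.2

First let $T\le1$, and write $a_n=\theta H\ell/D$. We have $u(a_n)=O(\log\ell)$ uniformly in $T$. Moreover,
$$F(\theta H,D/\ell)\sim\theta H/\log a_n\quad\text{when }a_n\to\infty.\tag{9}$$

For a context of positive probability, write $h=\operatorname{Ent}(P)$, $d=\operatorname{KL}(P\|Q)$ and $j=\log(P/Q)$ on the support of $P$. Since $(j-1)_+\le j-1+e^{-j}$ and $\mathbb E_Pe^{-j}\le1$,
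$$\mathbb E_P(j-1)_+\le d.\tag{10}$$
By (6),
$$\Delta\le\theta h+\mathbb E_{P'}\min(x,j).\tag{11}$$

**Upper bound when $\theta>\ell^{-1/2}$.** Apply (7) to the sets $\{j>s\}$ and integrate over $s\in[0,x]$. Together with (10) and (11), this gives
$$\frac{\langle\Delta_y\rangle}x\le\frac{\theta H}x+\frac{\theta H}\kappa+\frac{e^\kappa(D+1)}x.\tag{12}$$
In this range $a_n\to\infty$ uniformly. Choose $e^\kappa=a_n/\log^2a_n$. The middle term is $(1+o(1))\theta H/\log a_n$, and the other two are of smaller order. Proposition 3.1 and (9) give the upper bound.

**Upper bound when $\theta\le\ell^{-1/2}$.** Let $\tau=\sqrt x$, and let $\bar j$ be $j$ clipped to $[-\tau,\tau]$. Put $d_+=\mathbb E_P(j-\tau)_+$, so $d_+\le d$ by (10).

Since $(-\tau-j)_+\le e^{-\tau-j}$, we have $\mathbb E_P\bar j\le d-d_++e^{-\tau}$. By (6), the total variation distance between $P'$ and $P$ is at most $1-e^{-\theta h}\le\theta h$. Hence
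$$\mathbb E_{P'}\bar j\le d-d_++e^{-\tau}+2\tau\theta h.$$
By (8) and concavity,
$$\mathbb E_{P'}\min(x,(j-\tau)_+)=\int_0^xP'(j>\tau+s)\,ds\le xF(\theta h/T,d_+/x).$$

Now use (11) and the inequality $\min(x,j)\le\bar j+\min(x,(j-\tau)_+)$. Because $F(A,B)-B$ is nondecreasing in $B$, we may replace $d_+$ by $d$ in the sum of the last two bounds. This yields
$$\Delta\le xF(\theta h/T,d/x)+(1+2\tau)\theta h+e^{-\tau}.$$
Averaging over contexts and using concavity again,
$$\langle\Delta_y\rangle/x\le F(\theta H/T,D/x)+O(\theta H/\sqrt\ell)+o(1/\ell).$$

By homogeneity and monotonicity, the first term is $(1+o(1))F(\theta H,D/\ell)$. The second is negligible because $u(a_n)=O(\log\ell)$. The third is negligible because $F(\theta H,D/\ell)\ge D/\ell$. Proposition 3.1 completes the upper bound.

**Lower bound.** To prove uniformity, it suffices to consider sequences $(n,T_n)$ along which $a_n$ converges to some $a\in[0,\infty]$. Use needle instances with $K=\lceil n\ell\rceil$, so that $\log K\sim\ell$ and $R(n)\ge(1-o(1))fw$. Fix $\eta\in(0,1)$. In each case below, $f\to0$, so $f$ is an admissible fraction.

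*Case $a=0$.* Take $p=M=1$ and $f=D/\log K$. The entropy is zero and $w=1$. Thus $fw\sim D/\ell\sim F(\theta H,D/\ell)$.

*Case $0<a<\infty$.* Here $\theta\to0$. Put $u=u(a)$ and choose
$$v=a/u,\qquad p=\frac1{1+v},\qquad f=\frac D{p\log K},\qquad M=\lceil e^{(1-\eta)u/\theta}\rceil.$$
The average divergence is at most $D$. By (2), the average entropy is at most
$$(1-\eta)\frac{Dvu}{\theta\log K}+o(1)=(1-\eta)H+o(1).$$
By (3),
$$fw\sim\frac D\ell\cdot\frac{1+v}{1+ve^{-(1-\eta)u}}.$$
As $\eta\to0$, the last factor tends to $g(a)$ by the equality case of (5).

*Case $a=\infty$.* Choose
$$p=1/a_n,\qquad M=\lceil a_n^{(1+\eta)/\theta}\rceil,\qquad f=H/\log(M+1).$$
The average entropy is at most $H$, and the average divergence is $O(D/\log a_n)\le D$ for large $n$. Since $vM^{-\theta}\le a_n^{-\eta}$, we have $w\to1$. Therefore
$$fw\sim\frac{\theta H}{(1+\eta)\log a_n}.$$
Let $\eta\to0$ and use (9). For fixed $T<1$, $M$ is polylogarithmic in $n$, so the vocabulary has size $O(n\log n)$.

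**Temperatures above one.** Put $\beta=1/T<1$. Let $P$ give mass $1-p$ to one token and spread mass $p$ equally over a set $S$ of $M=\lceil p^{-2\beta/(1-\beta)}\rceil$ tokens.

As $p\to0$, both $\operatorname{Ent}(P)$ and $P(S)$ tend to zero. The tempered odds of $S$ are at least $M^{1-\beta}p^\beta\ge p^{-\beta}$, which tends to infinity. Thus $\Gamma(\varepsilon)=1$ for all $\varepsilon>0$. Letting $K\to\infty$ in (4) gives $R(n)\ge1$, and ordinary decoding gives $R(n)\le1$. ∎

### C.6 Proof of Corollary 3.4

Nucleus sampling with threshold $\pi$ satisfies $\Phi(P)\le P/\pi$. Hence $\varepsilon\le\Gamma(\varepsilon)\le\varepsilon/\pi$ for $\varepsilon\le1$, and Theorem 3.3 applies.

Top-$k$ and min-$p$ at $T\le1$ are sharpening. Thus (12) holds with $\theta=1$, giving $R(n)\le(1+o(1))H/\log\ell$.

For the lower bound, use the instance from the case $a=\infty$ with $\theta=1$. Every other token is at most $a_n^{-\eta}$ times as likely as the needle, before and after cooling. Min-$p$ eventually keeps only the needle. Top-$k$ selects it with probability at least $1/(1+(k-1)a_n^{-\eta})$. In both cases $w\to1$, as required. ∎

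### C.7 Proof of Theorem 3.5

When all available children are rejected, imagine continuing Sequoia's procedure through the rest of the vocabulary. By losslessness applied to the residual distribution, this does not change the law of the emitted token. We may therefore attach an acceptance index $I_t$ to every output token, without changing the law of the output or of the calls.

Put $\lambda=\log(n/2)$. In every call but the last, the indices of the emitted tokens form a path outside $\mathcal T_n$. Their values of $\log(4I_t^2)$ therefore sum to more than $\lambda$. It follows that
$$\text{calls}\le1+\sum_t\min\big(1,\log(4I_t^2)/\lambda\big).\tag{13}$$

We next show that, in each context,
$$\Pr[I>k]\le P'\big(\log(1/Q)>\gamma\log k\big)+\sqrt k\,e^{-\sqrt k},\tag{14}$$
where $\gamma=T/2$ for $T>0$ and $\gamma=1$ for $T=0$.

At $T=0$, a token of draft rank greater than $k$ has draft probability less than $1/k$, which proves (14). For $T>0$, let $Q'$ be the tempered draft. At most $\sqrt k$ tokens have $Q'(c)\ge k^{-1/2}$. Each is absent from the first $k$ draws with probability at most $e^{-\sqrt k}$. Every other token has $\log(1/Q(c))>(T/2)\log k$, because $Q'\ge Q^{1/T}$. Since $I>k$ means that the output token is absent from the first $k$ draws, (14) follows.

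Given its context, a summand in (13) has expectation
$$\frac1\lambda\int_0^\lambda\Pr[I>e^{s/2}/2]\,ds.$$
For $s\ge2$, apply (14) with $k=\lfloor e^{s/2}/2\rfloor\ge e^{s/2}/4$, and then apply (7). The last term of (14) has bounded integral. Also,
$$\int_0^\infty P\big(\log(1/Q)>\gamma(s/2-\log4)\big)\,ds=2\log4+\frac{2(h+d)}\gamma.$$

After averaging over contexts, the long-run cost is at most $\theta H/\kappa+O(e^\kappa/\ell)$, with a constant depending only on $T,H,D$. Choosing $e^\kappa=\ell/\log^2\ell$ gives $(1+o(1))\theta H/\log\ell$. This matches Theorem 3.2. ∎

### C.8 Proof of Theorem 3.6

**(a)** Fix a context. Let $(I,X)$ be the index and token from a full temperature-one Sequoia run, so $X\sim P$ and $I=I_X$. The unnormalized weights defining $\widetilde Q$ sum to less than one. Hence
$$\widetilde Q(c)\ge P(c)\,\mathbb E\Big[\frac1{I(I+1)}\,\Big|\,X=c\Big].$$
Put $\alpha=b/4$. Jensen's inequality gives
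$$\mathbb E_P(P/\widetilde Q)^\alpha\le\mathbb E(I(I+1))^\alpha\le2^{1/4}\,\mathbb EI^{b/2}.$$
The rejection bound implies
$$\langle\mathbb EI_y^{b/2}\rangle\le1+\int_1^\infty C\lfloor t^{2/b}\rfloor^{-b}\,dt\le1+2C.$$
Therefore $\langle\mathbb E_{P_y}(P_y/\widetilde Q_y)^\alpha\rangle\le4C$.

For a sharpening sampler, (6) gives $\operatorname{KL}(P'\|P)\le h$. Apply the Donsker–Varadhan inequality
$$\mathbb E_{P'}\phi\le\operatorname{KL}(P'\|P)+\log\mathbb E_Pe^\phi$$
with $\phi=\alpha\log(P/\widetilde Q)$. This gives
$$\operatorname{KL}(P'\|\widetilde Q)\le(1+1/\alpha)h+\frac1\alpha\log\mathbb E_P(P/\widetilde Q)^\alpha.$$
By concavity of the logarithm, the average of the right side is at most $(5H+4\log(4C))/b$. With draft $\widetilde Q$, we have $\Delta_y\le\operatorname{KL}(P'_y\|\widetilde Q_y)$, so Proposition 3.1 proves (a).

**(b)** Use the needle instance with
$$K=n+1,\qquad p=r(2n),\qquad M=\lceil p^{-1/\theta}\rceil,\qquad f=\min\big(1,H/\log(M+1)\big).$$
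Its average entropy is at most $H$. The hypothesis gives $M\le n-1$, so its vocabulary has at most $2n$ tokens.

Its temperature-one rejection rates are at most the total variation distance, which is at most $p$. They vanish for $k\ge2n$. Since $r$ is nonincreasing, the instance belongs to the class.

We have $vM^{-\theta}<1$, so $w\ge1/2$. Lemma C.1 gives cost at least $f/4$. The inequality $M+1\le3p^{-1/\theta}$ now proves (b).

**The equivalence.** Part (a) proves sufficiency, after reducing $b$ to at most one if necessary. If $r$ is bounded by no power law, then
$$\liminf_{k\to\infty}\frac{\log(1/r(k))}{\log k}=0.$$
By monotonicity, this also holds along even $k$. Part (b) then gives $G_r(n)=o(\log n)$ along a subsequence. ∎
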